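# Sharp Exponents for the Size of IP Formulations of Random Knapsacks with Bounded Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Hojny constructed knapsack sets whose integer formulations need exponentially many inequalities or exponentially large coefficients. We ask what this trade-off is for a typical knapsack. Let the weights $a_1,\dots,a_n$ be independent and uniform in $\{1,\dots,R\}$, where $R\ge n^2$, and allow no additional variables. With high probability, for all capacities, a smallest formulation with coefficients at most $W=o(R)$ has $2^{\pm o(n)}\max\{1,N/W\}$ inequalities. Here $N$ is the smaller of the numbers of feasible and infeasible binary points. For $W$ of order $R$, a staircase appears. If the capacity is half the total weight, $R=2^{o(n)}$, and $k\ge2$ is fixed, the minimum size is $2^{(1-1/k)n\pm o(n)}$ throughout the range $\|a\|_\infty/k\le W\le(\|a\|_\infty-n)/(k-1)$.

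## 1 Introduction

Let $X\subseteq\{0,1\}^n$. A system $Cx\le d$ with integral data is an *integer formulation* of $X$ if its solutions in $\mathbb Z^n$ are exactly the points of $X$. It is a *binary formulation* if this holds for its solutions in $\{0,1\}^n$. For a positive integer $W$, let $m_W(X)$ be the least number of inequalities in a binary formulation with all entries of $C$ in $[-W,W]$. The corresponding number for integer formulations is larger by at most $2n$, so our theorems apply to both notions.

Hojny [8] showed that few inequalities and small coefficients cannot always be had together. He exhibited $2^{\Omega(n)}$ knapsack sets for which every formulation has $2^{\Omega(n)}$ inequalities or a coefficient of size $2^{\Omega(n)}$. These sets encode lexicographic comparisons, and their weights grow recursively. This leaves open whether the conflict is caused by that special structure. We therefore ask: *how many inequalities does a typical knapsack need if its coefficients are bounded by $W$?*

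Throughout, $R=R(n)\ge n^2$ is an integer and $a$ is uniformly distributed in $[R]^n$, where $[R]:=\{1,\dots,R\}$. A *capacity* is an integer $\beta$ with $0\le\beta<\sum_i a_i$. We write

$$X_\beta=\{x\in\{0,1\}^n:\langle a,x\rangle\le\beta\},\qquad N_\beta=\min\{|X_\beta|,\,2^n-|X_\beta|\}.$$

An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $n\to\infty$.

A simple way to obtain coefficients at most $W$ is to scale and round the knapsack inequality, and then to remove each wrongly admitted point by its own no-good cut [1]. Our first result shows that, if $W$ is small compared with $R$, no method achieves a better exponent.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. W.h.p., every capacity $\beta$ and every positive integer $W\le\varepsilon R/3$ satisfy*

$$2^{-\varepsilon n}\max\{1,N_\beta/W\}\le m_W(X_\beta)\le 2^{\varepsilon n}\max\{1,N_\beta/W\}.$$

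For the *half capacity* $\beta=\lfloor\frac12\sum_i a_i\rfloor$, we have $N_\beta=\Theta(2^n)$. If $R\ge2^n$, then w.h.p. the size times the largest coefficient is therefore at least $2^{n-o(n)}$ in every formulation, and the best possible common bound on the two is $2^{n/2\pm o(n)}$. So the conflict found in [8] is typical, and its exponents can be determined exactly.

If $W$ is comparable to $R$, rounding can be beaten. Our second result gives the exponent in this regime for the half capacity.

**Theorem 2.** *Fix $\varepsilon>0$ and an integer $k\ge2$, and let $\beta$ be the half capacity. W.h.p., for every integer $W$ with*

$$\frac{\|a\|_\infty}{k}\le W\le\frac{\|a\|_\infty-n}{k-1},$$

*the number $m_W(X_\beta)$ is within a factor $2^{\varepsilon n}$ of $\max\bigl\{1,\min\{2^{(1-1/k)n},\,2^n/W\}\bigr\}$.*

For example, let $R=n^3$. One inequality suffices for $W=\|a\|_\infty$. Lowering this bound by only $n$ raises the minimum size to $2^{n/2\pm o(n)}$. The exponent stays there until $W$ has been halved, and then jumps to $2n/3$, later to $3n/4$, and so on.

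Coefficient reduction for a single inequality goes back at least to Bradley, Hammer, and Wolsey [3], and Håstad [7] showed that a single inequality may need coefficients $2^{\Omega(n\log n)}$. Other lower bounds for formulations in the original space appear in [9, 10, 11]. Chvátal [4] used random half-capacity knapsacks to prove lower bounds for a class of algorithms. To our knowledge, the size of their formulations has not been studied. Counting formulations gives only polynomial lower bounds, since there are just $2^{O(n^2)}$ knapsack sets.

Our proof borrows from work on integrality gaps of random programs. Repairing slack by a random subset sum is an idea of Lueker [12] and of Dyer and Frieze [6]. Borst, Dadush, and Mikulincer [2] analyze such repairs by Fourier methods, and Dey, Dubey, and Molinaro [5] count points of small reduced cost. In these works the objective is random. Here its role is played by the left-hand side of an inequality, which is chosen with knowledge of $a$. We thus need a repair that works for all objectives at once, at up to exponential precision.

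## 2 Rounding Is Nearly Optimal for Small Coefficients

This section contains the proof of Theorem 1.

**The strategy** The lower bounds in both theorems follow from one parameterized statement.

**Theorem 3.** *Fix $\varepsilon>0$ and an integer $k\ge2$. W.h.p., every capacity $\beta$ and every positive integer $W$ with $(k-1)W\le\|a\|_\infty-n$ satisfy*

$$m_W(X_\beta)\ge2^{-\varepsilon n}\frac{N_\beta}{\max\{W,2^{n/k}\}}.$$

We consider the points that contain a fixed heaviest item and exceed the capacity by at most $t\approx R/W$. Up to subexponential factors, we show:

(P1) There are $N_\beta t/R$ such points.

(P2) A valid inequality with coefficients bounded by $W$ cuts off at most $1+2^{n/k}t/R$ of them.

We need some notation. We always assume that $n$ is large in terms of all fixed constants, and we set

$$L=\lceil n/\sqrt{\log_2 n}\rceil,\qquad b=\lceil n^{2/3}\rceil.$$

A length $t$ is *admissible* if $t\ge6L$ and $t=2^{-j}R$ for some $j\in\{0,\dots,n\}$. A *window* is a real interval $(s,s+t]$ of admissible length. For $T\subseteq\{0,1\}^n$ and an interval $J$, let $T[J]=\{x\in T:\langle a,x\rangle\in J\}$. We write $a(I)=\sum_{i\in I}a_i$. A Hamming ball of radius $\gamma n\le n/2$ has at most $2^{H(\gamma)n}$ points, where $H$ is the binary entropy function.

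By the Dvoretzky–Kiefer–Wolfowitz inequality, w.h.p.

$$\text{every interval of length }s\text{ contains }a_i\text{ for at most }(s/R+n^{-1/3})n\text{ indices }i.\tag{1}$$

We assume (1) whenever it is needed. It gives $\|a\|_\infty=(1-o(1))R$. Applied to $[0,\gamma R/2]$ for fixed $\gamma>0$, it also gives $a(I)\ge\gamma^2nR/5$ whenever $|I|\ge\gamma n$.

**Moving points between windows** Both (P1) and (P2) rest on the following fact. If a weighted Hamming ball has many points in one window, then a smaller ball has a point in every nearby window.

**Proposition 4.** *For every $\varepsilon>0$ there is $\kappa>0$ such that the following holds w.h.p. Let $x^0\in\{0,1\}^n$, $r\in\mathbb R^n_{\ge0}$, and $D(x)=\sum_i r_i|x_i-x_i^0|$. Let $J,J'$ be windows of equal length contained in $[\langle a,x^0\rangle-4R,\langle a,x^0\rangle+4R]$. If $S\subseteq\{0,1\}^n[J]$ and $|S|\ge2^{\varepsilon n}$, then some $x\in\{0,1\}^n[J']$ satisfies*

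$$D(x)\le(1-\kappa)\max_{z\in S}D(z).$$

The proof needs two lemmata about a family of sets that is small enough for a union bound. Let $\mathcal P$ be a collection of disjoint subsets of $[n]$, and let $z\in\{0,1\}^n$. Define $T(\mathcal P,z)$ as the set of binary vectors that agree with $z$ outside $\bigcup\mathcal P$ and have as many ones as $z$ in each $P\in\mathcal P$. If $|\mathcal P|\le Q$, we call this set a *$Q$-type*. There are at most $(2Q+2)^n$ such sets.

**Lemma 5.** *Fix $Q$. W.h.p., every $Q$-type $T$ and every interval $J$ of admissible length $t$ satisfy*

$$|T[J]|\le4^b(1+t|T|/R).\tag{2}$$

*Proof.* Fix $T$ and $t$, and let $s=\max\{1,2^{-b}R/t\}$, which is an integer. Independently of $a$, split $T$ into at most $1+2^bt|T|/R$ groups of size at most $s$. It suffices that no group has more than $2^b$ points with weights in a common interval of length $t$.

An affine space of dimension $d$ contains at most $2^d$ binary points, since it projects injectively onto some $d$ coordinates (cf. [13]). A violating group thus has $s>1$ and contains affinely independent points $x^0,\dots,x^b$ with $|\langle a,x^j-x^0\rangle|\le t$ for all $j$.

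Fix such a tuple, and choose $b$ coordinates on which the differences form a nonsingular matrix. Given the other weights, each of the at most $(2t+1)^b$ possible vectors of inner products determines at most one choice of these $b$ weights. Hence a given group is violating with probability at most

$$s^{b+1}(3t/R)^b\le2^n(3\cdot2^{-b})^b=2^{-\Omega(n^{4/3})}.$$

There are only $2^{O(n)}$ choices of $T$, $t$, and the group. $\square$

**Lemma 6.** *Fix $Q$. W.h.p., the following holds for every admissible $t$, every $Q$-type $T$ with $|T|\ge R/t$, and every set $B$ of $2L$ coordinates on which all vectors of $T$ vanish. There is an interval $J^*$ of length $3R$ such that each window of length $t$ in $J^*$ contains a number $\langle a,x+y\rangle$ with $x\in T$ and $y$ binary and supported in $B$.*

*Proof.* There are $2^{O(n)}$ triples $(t,T,B)$. Fix one and condition on the weights outside $B$. These weights determine whether (2) holds for $T$ and $t$, and by Lemma 5 we may assume that it does. We show that the conclusion then fails with probability $2^{-\omega(n)}$.

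Split $B$ into halves $B_1$ and $B_2$. For $j\in B$, write $a_j=\lceil R\alpha_j\rceil$ with independent $\alpha_j$ uniform in $(0,1]$. For subsets of $\mathbb R$, let $|\cdot|$ denote Lebesgue measure.

Consider the intervals $R^{-1}[\langle a,x\rangle,\langle a,x\rangle+t/3]$ for $x\in T$. By (2), no point lies in more than $2\cdot4^bt|T|/R$ of them. Their union therefore has measure at least $4^{-b}/6$. It lies in $[0,n+1]$, so its intersection $U$ with some interval $[u,u+1]$ satisfies $|U|\ge8^{-b}$.

First, we show that the items in $B_1$ spread $U$ over almost all of an interval. Let $\sigma=\frac12\sum_{j\in B_1}\alpha_j$ and

$$V=[u-2,u+2]\setminus\bigcup_{y\in\{0,1\}^{B_1}}\bigl(U+\langle\alpha,y\rangle-\sigma\bigr).$$

We use the Fourier transform $\hat f(\theta)=\int f(s)e^{-\mathrm i\theta s}ds$. The average of the indicator functions of these translates of $U$ has transform $\varphi\hat1_U$, where $\varphi(\theta)=\prod_{j\in B_1}\cos(\theta\alpha_j/2)$. This average vanishes on $V$, so Plancherel's identity gives

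$$\int_{\mathbb R}\varphi(\theta)\,\hat1_U(\theta)\,\overline{\hat1_V(\theta)}\,d\theta=0.\tag{3}$$

The real part of the integrand is $\varphi(\theta)\int_U\int_V\cos(\theta(s-s'))\,ds'ds$, where $|s-s'|\le3$. It is nonnegative for $|\theta|\le1/3$ and at least $|U||V|/4$ for $|\theta|\le1/L$. So the range $|\theta|\le1/3$ contributes at least $|U||V|/(2L)$ to the real part of (3).

Let $\nu$ be the probability measure with density $|\hat1_U|^2/(2\pi|U|)$, and let $Y=\int_{|\theta|>1/3}\varphi^2\,d\nu$. By Cauchy–Schwarz, the remaining range contributes at most $2\pi\sqrt{Y|U||V|}$ in absolute value. Thus

$$|V|\le16\pi^2L^2\,8^b\,Y.\tag{4}$$

Put $\ell=\lceil n^{1/10}\rceil$. For $\tau=|\theta|/2>1/6$,

$$\mathbb E\cos^{2\ell}(\theta\alpha_j/2)\le\frac{\lceil\tau/\pi\rceil}{\tau}\int_0^\pi\cos^{2\ell}s\,ds\le\Bigl(\frac1\pi+6\Bigr)\sqrt{\frac\pi\ell}\le\frac{12}{\sqrt\ell}.$$

Since $\nu$ does not depend on $\alpha$, Jensen's inequality yields $\mathbb EY^\ell\le(12/\sqrt\ell)^L$. By Markov's inequality, $Y\le2^{-L/\ell}$ except with probability $(24/\sqrt\ell)^L=2^{-\omega(n)}$. If $Y\le2^{-L/\ell}$, then (4) gives $|V|\le2^{-n^{4/5}}$.

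Second, we use $B_2$ to avoid $V$. Take a grid of spacing $t/(4R)$ in $[u-1,u+2]$. It has $O(2^n)$ points. For a grid point $s$, the probability that $s-\alpha_j\in V$ for all $j\in B_2$ is at most $|V|^L$. Hence, except with probability $2^{-\omega(n)}$, every grid point $s$ satisfies

$$s+\sigma\in U+\langle\alpha,y\rangle+\alpha_j$$

for some $y\in\{0,1\}^{B_1}$ and $j\in B_2$. For a suitable $x\in T$, this means

$$-t/3\le\langle a,x+y+e_j\rangle-R(s+\sigma)\le L+1\le t/3.$$

Let $J^*=R\cdot[u+\sigma-1,u+\sigma+2]$. The open middle third of any window of length $t$ in $J^*$ contains $R(s+\sigma)$ for some grid point $s$, which proves the claim. $\square$

*Proof of Proposition 4.* Choose $\gamma\in(0,1/2)$ with $H(\gamma)\le\varepsilon/2$, and let $\mu=\gamma^2/12$. Choose an integer $q$ so large that

$$12/(\mu q)<\mu\qquad\text{and}\qquad H\bigl(24/(\mu q)\bigr)\le\varepsilon/4.$$

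Set $\kappa=1/q$ and $Q=2q(q^2+1)$, and assume the conclusions of Lemmata 5 and 6. Let $t$ be the length of $J$.

It suffices to find $x\in\{0,1\}^n[J']$ with $D(x)\le(1-\kappa)n$ under the assumption that $D\le n$ on $S$. The general case follows by scaling $r$. If $D$ vanishes on $S$, scale so that all positive $r_i$ exceed $n$.

We begin by finding a large type. Discard from $S$ the points within Hamming distance $\gamma n$ of $x^0$. At least half of $S$ remains. Let $\mathcal P$ partition $\{i:r_i\le q\}$ according to the value of

$$\bigl(x_i^0,\ \lceil qr_i\rceil,\ \lceil qa_i/R\rceil\bigr).$$

Then $|\mathcal P|\le Q$. Exchanging a one and a zero within a part changes the weight by at most $R/q$ and $D$ by at most $1/q$.

A point of $S$ differs from $x^0$ in at most $n/q$ coordinates with $r_i>q$. So $S$ is covered by at most $2^{\varepsilon n/4}(n+1)^Q$ types $T(\mathcal P,z)$ with $z\in S$. One of them contains at least $2^{\varepsilon n/2}$ points of $S$, and (2) gives

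$$|T(\mathcal P,z)|\ge2^{\varepsilon n/4}R/t.\tag{5}$$

Next, we set aside some of the coordinates in which this $z$ differs from $x^0$. Let $\Delta^\pm=\{i:z_i-x_i^0=\pm1\}$. The numbers $a(\Delta^+)$ and $a(\Delta^-)$ have sum at least $\gamma^2nR/5$ and differ by at most $4R$. We choose the following disjoint sets.

- $I$ consists of the $\lceil2n/q\rceil$ indices of $\Delta^+\cup\Delta^-$ with largest $r_i$. Then $\sum_{i\in I}r_i\ge2D(z)/q$. Moreover, $a(\Delta^\pm\setminus I)\ge\mu nR$, and so $|\Delta^\pm\setminus I|\ge\mu n$.
- $E^\pm$ consists of the $\lceil5n/(\mu q)\rceil$ indices of $\Delta^\pm\setminus I$ with largest $a_i$. Then $a(E^\pm)\ge5nR/q$.
- $B$ consists of $2L$ further indices of $\Delta^+$.

Their union $E$ has at most $12n/(\mu q)$ elements. Let $\mathcal P'=\{P\setminus E:P\in\mathcal P\}$. Every point of $T(\mathcal P,z)$ is within Hamming distance $2|E|$ of $T(\mathcal P',z)$: make it agree with $z$ on $E$, and then restore the number of ones in each part. Thus (5) and the choice of $q$ give $|T(\mathcal P',z)|\ge R/t$.

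Let $z'$ arise from $z$ by resetting the coordinates in $I\cup B$ to their values in $x^0$. The type $T'=T(\mathcal P',z')$ also has at least $R/t$ points, and they all vanish on $B$. Let $J^*$ be the interval provided by Lemma 6. Every point $v=x+y$ with $x\in T'$ and $y$ binary and supported in $B$ agrees with $z$ on $E^+\cup E^-$ and satisfies

$$|\langle a,v-z\rangle|\le(n/q+|I|+2L)R\le4nR/q,$$

$$D(v)\le(1-2/q)D(z)+n/q\le(1-\kappa)n.$$

The second estimate uses that $z$ already differs from $x^0$ on all of $B$.

It remains to shift $J^*$ onto $J'$. Since $J^*$ contains the weight of some such $v$, any point of $J^*$ and any point of $J'$ are at distance at most $4nR/q+11R\le5nR/q$. Hence the numbers $s$ with $J'-s\subseteq J^*$ form an interval of length at least $2R$ inside $[-5nR/q,5nR/q]$.

Resetting the coordinates of $E^+$, or those of $E^-$, one at a time to their values in $x^0$ produces weight changes from $-a(E^+)$ to $a(E^-)$ with gaps at most $R$. One of these changes $s$ therefore satisfies $J'-s\subseteq J^*$. Choose $v$ with weight in $J'-s$ and apply this reset. The resulting point has weight in $J'$, and resetting does not increase $D$. $\square$

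**Counting barely infeasible points** We now establish (P1).

**Lemma 7.** *Fix $\varepsilon>0$. W.h.p., for every capacity $\beta$, every window $J=(\beta,\beta+t]$, and every $i\in[n]$, the set $\{0,1\}^n[J]$ has at most $2^{\varepsilon n}(1+N_\beta t/R)$ points, and at least $2^{-\varepsilon n}N_\beta t/R-1$ of its points satisfy $x_i=1$.*

*Proof.* Apply Proposition 4 with $\varepsilon/4$. We claim that

$$|G[J_1]|\le2^{\varepsilon n/2}(1+|G[J_2]|)\tag{6}$$

for every subcube $G$ and all windows $J_1,J_2$ of length $t$ that lie in a common interval of length $4R$.

Fixing the free variables of $G$ in increasing order defines a binary tree of subcubes. Call a node *rich* if at least $2^{\varepsilon n/4}$ of its points have weight in $J_1$. A rich node contains a point with weight in $J_2$. To see this, use Proposition 4 with one of those points as $x^0$, with $r_i=0$ on the free variables of the node, and with $r_i=1$ elsewhere.

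The inclusion-minimal rich nodes are disjoint, so there are at most $(n+1)|G[J_2]|$ rich nodes in total. Every point of $G[J_1]$ lies in a non-rich node that is the root or a child of a rich node. Thus $|G[J_1]|\le2^{\varepsilon n/4}(1+2(n+1)|G[J_2]|)$, which implies (6).

For the upper bound, one of the intervals $(\beta-R,\beta]$ and $(\beta,\beta+R]$ contains the weights of at most $N_\beta$ points. Split it into $R/t$ windows. One of them contains the weights of at most $N_\beta t/R$ points. Use it as $J_2$ in (6), with $J_1=J$.

For the lower bound, the edge-isoperimetric inequality of the cube gives at least $N_\beta$ edges between $X_\beta$ and its complement. So at least $N_\beta/n$ points have weight in $(\beta,\beta+R]$. Setting $x_i=1$ turns them into at least $N_\beta/(2n)$ points of the subcube $G=\{x:x_i=1\}$ with weight in $(\beta,\beta+2R]$. Some window $J_1$ of length $t$ in this interval has $|G[J_1]|\ge N_\beta t/(4nR)$. Now apply (6) with $J_2=J$. $\square$

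**A lower bound on the number of inequalities** Integrality of the coefficients enters through the next lemma, which limits how many weights a common scaling can make nearly integral.

**Lemma 8.** *For every $\varepsilon>0$ and every integer $k\ge2$ there is $\xi>0$ such that w.h.p. the set*

$$F_\lambda=\bigl\{i\in[n]:\operatorname{dist}(\lambda a_i,\mathbb Z)\le\xi\min\{1,\lambda R\}\bigr\}$$

*has at most $(1/k+\varepsilon)n$ elements for all real $\lambda$ with $0<\lambda\le\min\bigl\{\frac{2^{n+1}}R,\ \frac1{k-1}-\frac{\sqrt n}R\bigr\}$.*

*Proof.* Choose an integer $M\ge6$ with $5/M\le\varepsilon$ and $(3/M)^\varepsilon\le1/8$, and let $\xi=M^{-2}$.

If $\lambda\le2M/R$, then each $a_i$ with $i\in F_\lambda$ lies within $\xi R$ of one of the numbers $j/\lambda$, $j=0,\dots,2M$. By (1), we get $|F_\lambda|\le(2M+1)(2\xi+n^{-1/3})n\le\varepsilon n$.

Otherwise, round $\lambda$ down to a multiple $\lambda'\ge2M/R$ of $\xi/R$. There are at most $2^{n+1}M^2$ possible values of $\lambda'$, and

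$$F_\lambda\subseteq F':=\{i:\operatorname{dist}(\lambda'a_i,\mathbb Z)\le2\xi\}.$$

Fix $\lambda'$ and let $p$ be the probability that $i\in F'$. Dirichlet's approximation theorem gives coprime integers $j,h$ with $1\le h\le R/M$ and $|h\lambda'-j|\le M/R$. As $v$ runs through $h$ consecutive integers, the values $\lambda'v$ modulo $1$ lie within $M/R$ of $h$ equally spaced points, one value for each point. At most $(4\xi+2M/R)h+1$ of them are thus within $2\xi$ of an integer. Covering $[R]$ by $\lceil R/h\rceil$ such blocks gives

$$p\le(1+1/M)(4\xi+2M/R+1/h)\le1/h+2/M.$$

If $h>M$, then $|F'|\ge\varepsilon n$ has probability at most $2^n(3/M)^{\varepsilon n}\le4^{-n}$. A union bound handles all these $\lambda'$.

If $h\le M$, then $|\lambda'-j/h|\le M/R$ and the bounds on $\lambda'$ imply $0<j/h<1/(k-1)$. Hence $h\ge k$ and $p\le1/k+2\varepsilon/5$. The number of these $\lambda'$ is bounded in terms of $M$, so Chebyshev's inequality handles all of them. $\square$

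The following lemma is the precise form of (P2).

**Lemma 9.** *Fix $\varepsilon>0$ and an integer $k\ge2$. W.h.p., the following holds for every capacity $\beta$ and every integer $W$ with $n\le W\le2^n$ and $(k-1)W\le\|a\|_\infty-n$. Let $t$ be the admissible length in $[6LR/W,12LR/W)$, let $a_{i^*}=\|a\|_\infty$, and let*

$$Z=\{z\in\{0,1\}^n:z_{i^*}=1,\ \beta<\langle a,z\rangle\le\beta+t\}.$$

*Then every inequality $\langle c,x\rangle\le\delta$ that is valid for $X_\beta$ and has $c\in\mathbb Z^n$ and $\|c\|_\infty\le W$ cuts off at most $2^{2\varepsilon n}(1+2^{n/k}t/R)$ points of $Z$.*

*Proof.* The length $t$ exists because $12L\le W\le\min\{R,2^n\}$. Replacing negative entries of $c$ by zero preserves validity, since $X_\beta$ is down-closed, and can only enlarge the set of points cut off. So assume $c\ge0$. Let $S\subseteq Z$ be the set of points cut off. We may assume $|S|\ge2^{\varepsilon n}$.

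Sort the items by nonincreasing ratio $c_i/a_i$. Let $x^0$ be the incidence vector of the longest initial segment of weight at most $\beta$, and let $\lambda\ge0$ be the ratio of the next item. Then $\beta-R<\langle a,x^0\rangle\le\beta$. For $r_i=|c_i-\lambda a_i|$, the distance in Proposition 4 is

$$D(x)=\langle c-\lambda a,\,x^0-x\rangle.$$

Let $z\in S$ attain $g=\max_SD$. Proposition 4 provides a point $x$ with weight in $(\beta-t,\beta]$ and $D(x)\le(1-\kappa)g$. As $x$ is feasible and $z$ is cut off,

$$0<\langle c,z-x\rangle=\lambda\langle a,z-x\rangle-D(z)+D(x)\le2\lambda t-\kappa g.$$

With $K=2/\kappa$, we conclude

$$\lambda>0\qquad\text{and}\qquad g\le K\lambda t.\tag{7}$$

Next, we bound $\lambda$. If $\lambda a_{i^*}>c_{i^*}$, then $x^0_{i^*}=0$ while $z_{i^*}=1$, and so $r_{i^*}\le g$. In any case,

$$\lambda\|a\|_\infty\le W+K\lambda t.$$

Since $t\le12LR/n=o(R)$, this gives $\lambda\le2W/R\le2^{n+1}/R$ and hence $\lambda t\le24L$. Substituting back yields

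$$(k-1)\lambda\|a\|_\infty\le\|a\|_\infty-n+24(k-1)KL\le\|a\|_\infty-n/2.$$

Thus $\lambda\le1/(k-1)-\sqrt n/R$, and Lemma 8 gives $|F_\lambda|\le(1/k+\varepsilon)n$.

Because $c$ is integral, we have $r_i>\xi\min\{1,\lambda R\}$ for $i\notin F_\lambda$. By (7), a point of $S$ differs from $x^0$ in at most

$$\frac K\xi\max\{\lambda t,\,t/R\}\le\frac{24KL}{\xi}=o(n)$$

coordinates outside $F_\lambda$. So $S$ is covered by $2^{o(n)}$ types of the form $T(\{F_\lambda\},\cdot)$, each with at most $2^{(1/k+\varepsilon)n}$ points. Applying (2) to each of them proves the lemma. $\square$

*Proof of Theorem 3.* For $W>2^n$, the claim follows from $m_W(X_\beta)\ge1$. For $W<n$, it follows from the case $W=n$, which satisfies the hypothesis because $R\ge n^2$. So let $n\le W\le2^n$, and take $t$ and $Z$ from Lemma 9. A formulation with $m$ inequalities cuts off all of $Z$, so Lemmata 7 and 9 give

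$$m\,2^{2\varepsilon n}(1+2^{n/k}t/R)\ge|Z|\ge2^{-\varepsilon n}N_\beta t/R-1.$$

The left-hand side is at least $1$, and $R/t\le W$. Hence $m\ge2^{-3\varepsilon n-1}N_\beta/(W+2^{n/k})$. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. $\square$

**A matching formulation** The upper bound holds without any restriction on $W$.

**Lemma 10.** *Fix $\varepsilon>0$. W.h.p., $m_W(X_\beta)\le2^{\varepsilon n}\max\{1,N_\beta/W\}$ for all capacities $\beta$ and all positive integers $W$.*

*Proof.* For $W\ge R$, the knapsack inequality suffices. The case $W>2^n$ follows from the case $W=2^n$.

For $W<n$, use the inequalities $\sum_{i\in I}x_i\le|I|-1$ for all minimal covers $I$. The incidence vector of a minimal cover is infeasible and has a feasible neighbor, so there are at most $nN_\beta\le n^2N_\beta/W$ of them.

Finally, let $n\le W\le\min\{R,2^n\}$. The inequality

$$\sum_{i=1}^n\lfloor Wa_i/R\rfloor x_i\le\lfloor W\beta/R\rfloor$$

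is valid, and its binary solutions have weight at most $\beta+nR/W$. Apply Lemma 7 with $\varepsilon/2$ and the admissible length in $[nR/W,2nR/W)$. It shows that at most $2^{\varepsilon n/2}(1+2nN_\beta/W)$ of these solutions are infeasible. Remove each such point $z$ by the no-good cut $\sum_{i:z_i=0}x_i+\sum_{i:z_i=1}(1-x_i)\ge1$. $\square$

*Proof of Theorem 1.* The upper bound is Lemma 10. For the lower bound, apply Theorem 3 with $\varepsilon/2$ and $k=\lceil2/\varepsilon\rceil$. Its hypothesis holds because $(k-1)W\le2R/3\le\|a\|_\infty-n$. The claim follows from $\max\{W,2^{n/k}\}\le2^{\varepsilon n/2}W$ and $m_W(X_\beta)\ge1$. $\square$

## 3 Coefficients Comparable to the Weights Lead to a Staircase

To prove Theorem 2, we show that the term $2^{n/k}$ in Theorem 3 corresponds to an actual formulation.

**The construction** Let $F=\{i\in[n]:k\text{ divides }a_i\}$. Dividing the knapsack inequality by $k$ causes no rounding error on $F$. We enumerate the values of the other variables and let these values decide the direction of rounding. For $y\in\{0,1\}^{[n]\setminus F}$, define

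$$c_i^y=\begin{cases}\lceil a_i/k\rceil,&\text{if }i\notin F\text{ and }y_i=1,\\ \lfloor a_i/k\rfloor,&\text{otherwise,}\end{cases}\qquad f^y=\sum_{i\notin F:\,y_i=1}\bigl(c_i^y-a_i/k\bigr).$$

The inequality

$$\langle c^y,x\rangle\le\lfloor\beta/k+f^y\rfloor\tag{8}$$

is a standard Chvátal–Gomory cut, derived from the knapsack inequality and the box constraints.

**Proposition 11.** *For every weight vector $a$ and every capacity $\beta$, the inequalities (8) form a binary formulation of $X_\beta$. In particular, $m_W(X_\beta)\le2^{n-|F|}$ for every integer $W\ge\|a\|_\infty/k$.*

*Proof.* Every binary $x$ satisfies $\langle c^y,x\rangle\le\langle a,x\rangle/k+f^y$. Since the left-hand side is an integer, (8) is valid. If $x$ agrees with $y$ outside $F$, the estimate is an equality. So an infeasible $x$ violates (8) when $y$ is its restriction to $[n]\setminus F$. $\square$

*Proof of Theorem 2.* At most half of all binary points have weight exactly $\frac12\sum_ia_i$, because flipping the first coordinate changes the weight. The map $x\mapsto\mathbf 1-x$ pairs the other points into feasible and infeasible ones. Thus $2^{n-2}\le N_\beta\le2^{n-1}$.

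The lower bound now follows from Theorem 3, applied with $\varepsilon/2$, and from $m_W(X_\beta)\ge1$. By Chebyshev's inequality, w.h.p. $|F|\ge(1/k-\varepsilon)n$. The better of the formulations in Lemma 10 and Proposition 11 then gives the upper bound. $\square$

Theorem 2 does not cover the narrow ranges $\|a\|_\infty-n<(k-1)W<\|a\|_\infty$ in which the jumps occur. For other capacities and $W$ of order $R$, our upper and lower bounds need not match. It also remains open whether the factors $2^{\varepsilon n}$ in Theorem 1 can be made polynomial when $W$ is sufficiently small compared with $R$.

## References

[1] E. Balas and R. Jeroslow, *Canonical cuts on the unit hypercube*, SIAM Journal on Applied Mathematics, 23 (1972), pp. 61–69.

[2] S. Borst, D. Dadush, and D. Mikulincer, *Integrality gaps for random integer programs via discrepancy*, arXiv:2203.11863, 2022.

[3] G. H. Bradley, P. L. Hammer, and L. Wolsey, *Coefficient reduction for inequalities in 0–1 variables*, Mathematical Programming, 7 (1974), pp. 263–282.

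[4] V. Chvátal, *Hard knapsack problems*, Operations Research, 28 (1980), pp. 1402–1411.

[5] S. S. Dey, Y. Dubey, and M. Molinaro, *Branch-and-bound solves random binary IPs in polytime*, in Proceedings of SODA, 2021.

[6] M. E. Dyer and A. M. Frieze, *Probabilistic analysis of the multidimensional knapsack problem*, Mathematics of Operations Research, 14 (1989), pp. 162–176.

[7] J. Håstad, *On the size of weights for threshold gates*, SIAM Journal on Discrete Mathematics, 7 (1994), pp. 484–492.

[8] C. Hojny, *Polynomial size IP formulations of knapsack may require exponentially large coefficients*, Optimization Online, 2019.

[9] C. Hojny, *Strong IP formulations need large coefficients*, Discrete Optimization, 39 (2021), 100624.

[10] C. Hojny, H. Lüthen, and M. E. Pfetsch, *On the size of integer programs with bounded coefficients or sparse constraints*, Optimization Online, 2017.

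[11] V. Kaibel and S. Weltge, *Lower bounds on the sizes of integer programs without additional variables*, Mathematical Programming, 154 (2015), pp. 407–425.

[12] G. S. Lueker, *On the average difference between the solutions to linear and integer knapsack problems*, in Applied Probability – Computer Science: The Interface, vol. 1, Birkhäuser, 1982.

[13] A. M. Odlyzko, *On subspaces spanned by random selections of ±1 vectors*, Journal of Combinatorial Theory, Series A, 47 (1988), pp. 124–133.
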